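# Strongly convergent methods for a convex feasibility problem in strictly convex reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an iterative process for a countable family of continuous quasi-nonexpansive mappings with a common fixed point. It uses only values of the mappings, convex combinations and distances, and the distance to a solution never exceeds $1+\varepsilon$ times any of its earlier values. It converges strongly to a solution for all such families if and only if the Banach space is reflexive and strictly convex. By a recent fixed point theorem, it also converges strongly for every nonexpansive mapping with a fixed point in any reflexive space. These results use an exhaustive search for anchors. In uniformly convex spaces no search is needed, and one evaluation per step suffices. In contrast, no deterministic method converges to a solution, even weakly, for all nonexpansive mappings of $c_0$ with a fixed point.

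*Keywords:* Feasibility problem, nonexpansive mapping, Fejér monotonicity, strong convergence, reflexive Banach space.

*2020 MSC:* 47H09, 47J26, 46B10.

## 1. Introduction

The convex feasibility problem asks for a common point of given closed convex sets. Often these are solution sets of inclusions, variational inequalities or equilibrium problems. Each is then the fixed point set of a mapping that can be evaluated, such as a resolvent or a forward-backward step. A splitting method evaluates these mappings separately.

The basic methods are Fejér monotone: no step increases the distance to any solution. They may converge only weakly, even in Hilbert spaces; see [6, 10] and the recent examples in [2, 5]. Strong convergence is usually restored by hybrid projections [1], or by an anchor or viscosity term [8, 21]. Zhang and Li [22] used a viscosity term in Hilbert spaces to find, without metric projections, a common solution of an equilibrium problem, a monotone inclusion and a fixed point problem.

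Both devices give up Fejér monotonicity, and both depend on the geometry of the space. The standard theorems on anchored methods in Banach spaces assume uniform smoothness or uniform Gâteaux differentiability of the norm [18, 19, 21]. The hybrid method of [14] needs a smooth, uniformly convex space, and projects onto convex hulls of sets of approximate fixed points. Computability of fixed points in uniformly convex spaces is studied in [16]. We know of no earlier projection-free iteration that converges strongly in every uniformly convex space.

In this paper, we determine how far the aim of [22], strong convergence without projections, can be carried. We treat countable families of continuous quasi-nonexpansive mappings with a common fixed point. For any prescribed $\varepsilon>0$, our process satisfies
$$\|x_n-p\|\le(1+\varepsilon)\|x_m-p\|\quad\text{for all } n\ge m \text{ and all solutions } p. \tag{1.1}$$

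- In a reflexive space, it converges strongly to a solution as soon as some method built from the mappings and convex combinations converges weakly to a solution from every initial point (Theorem 3.1).
- It succeeds for all families exactly in the strictly convex reflexive spaces (Theorem 3.3).
- For one nonexpansive mapping, or a commuting nonexpansive family, reflexivity suffices (Corollary 3.4). This rests on the fixed point theorem of the preprint [17].
- The preceding results search exhaustively for anchors. In uniformly convex spaces, earlier iterates can serve as anchors (Theorem 3.5).
- No deterministic method of any form handles all solvable problems for one nonexpansive mapping on $c_0$, or for two on a certain renorming of $\ell_2$ (Theorem 3.7).

The process is of Mann's mean value type [13], with adaptive weights; for adaptive weights with a fixed anchor, see [9]. Condition (i) of Theorem 3.1 is a form of Bruck's conditional fixed point property [3], and the use of convex semigroups of mappings also comes from his work. The search is in the spirit of computation in the limit [7]. Theorem 3.7 uses a resisting oracle in the sense of [15].

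## 2. Preliminaries

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. $F(T)$ denotes the fixed point set of $T$. A finite or countable family $\{T_j\}_{j\in J}$ of continuous self-mappings of $C$ is called *admissible* iff $\Omega=\bigcap_jF(T_j)$ is nonempty and
$$\|T_jx-p\|\le\|x-p\|,\qquad\forall x\in C,\ p\in\Omega,\ j\in J .$$
A *control* is a sequence $j(n)\in J$ that takes every value infinitely often.

A set $K\subset C$ is *invariant* iff $T_jK\subset K$ for all $j$. For $E\subset C$, let $\operatorname{inv}E$ be the smallest closed convex invariant set containing $E$. The intersection of $C$ with a closed ball centered at $p\in\Omega$ is invariant, so
$$\|z-p\|\le\sup_{e\in E}\|e-p\|,\qquad\forall z\in\operatorname{inv}E. \tag{2.1}$$
The Picard, Mann, Ishikawa and ergodic iterations stay in $\operatorname{inv}\{x_0\}$, as does Halpern's iteration anchored at $x_0$.

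A *term* is a finite expression built from variables $\xi_0,\xi_1,\dots$ by applying the $T_j$ and taking midpoints. For a sequence $\{z_k\}$ in $C$, the values of all terms at $\xi_k=z_k$ are dense in $\operatorname{inv}\{z_0,z_1,\dots\}$. Indeed, their closure is convex, and it is invariant by continuity.

We use the following known results.

**Lemma 2.1** ([20]). *Let $X$ be uniformly convex and $R>0$. There is a strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that, for $\|u\|,\|v\|\le R$ and $\lambda\in[0,1]$,*
$$\|\lambda u+(1-\lambda)v\|^2\le\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)\psi(\|u-v\|).$$

Grouping the first two summands gives, for every finite convex combination of vectors of norm at most $R$,
$$\Big\|\sum_k\lambda_kz_k\Big\|^2\le\sum_k\lambda_k\|z_k\|^2-\lambda_0\lambda_1\psi(\|z_0-z_1\|). \tag{2.2}$$

**Lemma 2.2** ([11]). *If $X$ is not reflexive, some $f\in X^*$ with $\|f\|=1$ does not attain its norm.*

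**Lemma 2.3** ([17]). *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

**Lemma 2.4** ([4]). *Let $K$ be nonempty, convex and weakly compact. Suppose that every nonexpansive self-mapping of a nonempty closed convex subset of $K$ has a fixed point. Then every commuting family of nonexpansive self-mappings of $K$ has a common fixed point.*

**The process.** Fix $\varepsilon>0$ and $\theta\in(0,1/4]$ with $(1-2\theta)^{-1}\le1+\varepsilon$. For $i\ge1$, put $\theta_i=2^{-i}\theta$, and fix radii $\rho_i\in(0,1/2]$ and times $n_1<n_2<\cdots$.

The process starts at $x_0\in C$ and keeps *channels* $i=1,2,\dots$. Channel $i$ opens at time $n_i$ and runs through consecutive *cycles*. A cycle starts at a time $s$ and waits until, at some time $t\ge s$, a rule given below supplies an *anchor* $c\in C$. For $n\ge t$, put
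$$r(n)=\min\Big\{\rho_i,\ \max_{t\le k\le n}\|x_k-x_t\|\Big\}.$$
The cycle is *active* at step $n$ iff $n\ge t$ and $r(n)<\rho_i$. It *ends* at the first time $n$ with $r(n)=\rho_i$, and the next cycle starts at that same time. A cycle may wait forever, or stay active forever.

Let $I_n$ be the finite set of channels with an active cycle at step $n$. Write $s_{i,n},t_{i,n},c_{i,n},r_{i,n}$ for the values of $s,t,c,r(n)$ in that cycle. Given $y_n\in C$, define $x_{n+1}$ by
$$x_{n+1}=y_n+\sum_{i\in I_n}\alpha_{i,n}(c_{i,n}-y_n), \tag{2.3}$$
where
$$\alpha_{i,n}=\frac{\theta_i\Delta_{i,n}}{\max\{\rho_i,\|c_{i,n}-y_n\|\}},\qquad
\Delta_{i,n}=\big(\min\{\rho_i,\|x_{n+1}-x_{t_{i,n}}\|\}-r_{i,n}\big)^+ .$$
For $i\notin I_n$, set $\alpha_{i,n}=0$.

As a function of $x_{n+1}$, the right side of (2.3) is a $\theta$-contraction. Since $0\le\alpha_{i,n}\le\theta_i$, it takes values in the convex hull of $y_n$ and the anchors. Thus (2.3) has a unique solution, which lies in $C$. Solving this finite-dimensional equation requires no evaluation of any $T_j$.

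We consider two rules for the anchors.

- **Rule (D).** Take $\rho_i=2^{-i}$, $t=s$ and $c=x_s$.
- **Rule (S).** Let $(V_i,\rho_i)_{i\ge1}$ list all pairs consisting of a term in $\xi_0$ alone and a number $2^{-l}$, $l\ge1$. Put $w_i=V_i(x_0)$. Let $W_0,W_1,\dots$ list all terms, with repetitions, so that $W_l$ involves only $\xi_0,\dots,\xi_l$. At time $n$, a waiting cycle of channel $i$ computes $c=W_{n-s}(x_s,\dots,x_n)$. It accepts $c$ as its anchor iff $\|c-w_i\|<\rho_i$.

Unless stated otherwise, $y_n=T_{j(n)}x_n$ for an admissible family and a control. Under either rule, all iterates then lie in $\operatorname{inv}\{x_0\}$, and (2.1) gives
$$\|y_n-p\|\le\|x_n-p\|,\qquad\|c_{i,n}-p\|\le\max_{s_{i,n}\le l\le n}\|x_l-p\|,\qquad\forall p\in\Omega. \tag{2.4}$$
By induction, (2.4) keeps all $x_n,y_n,c_{i,n}$ within distance $\|x_0-p\|$ of $p$.

Note that $\Delta_{i,n}=r(n+1)-r(n)$. Hence the increments of one cycle sum to at most $\rho_i$, with equality if the cycle ends. In particular,
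$$\sum_{n\text{ in one cycle of channel }i}\alpha_{i,n}\le\theta_i. \tag{2.5}$$
Also, $\|x_n-x_{t_{i,n}}\|\le r_{i,n}$ gives $\Delta_{i,n}\le\|x_{n+1}-x_n\|$. Therefore
$$\|x_{n+1}-y_n\|\le\theta\|x_{n+1}-x_n\|. \tag{2.6}$$

**Lemma 2.5.** *Condition (2.4) implies*
$$\|x_n-p\|\le(1-2\theta)^{-1}\|x_m-p\|,\qquad\forall n\ge m,\ p\in\Omega,$$
*and hence (1.1). If $x_n\to x^*$, then $y_n-x_n\to0$. If moreover $y_n=T_{j(n)}x_n$, then $x^*\in\Omega$.*

*Proof.* Fix $m$ and $p$, and put $M_n=\max_{m\le k\le n}\|x_k-p\|$. For $k\ge m$, let $O_k=\{i\in I_k:s_{i,k}<m\}$.

If the summands with $i\in O_k$ are deleted from (2.3), what remains is a convex combination of points within distance $M_k$ of $p$, by (2.4). Each deleted summand has norm at most $\theta_i\Delta_{i,k}$. Hence
$$M_{k+1}\le M_k+\sum_{i\in O_k}\theta_i\Delta_{i,k}.$$

For fixed $i$, all steps $k\ge m$ with $i\in O_k$ belong to one cycle, the last one to start before $m$. Suppose such steps occur before $n$, and let $m'$ be the first. Since $\|x_{m'}-x_t\|\le r(m')$, their increments up to time $n$ sum to at most
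$$\max_{m'\le l\le n}\|x_l-x_{m'}\|\le2M_n.$$
Thus $M_n\le M_m+2\theta M_n$, which is the first assertion.

By (2.6), $\|y_n-x_n\|\le(1+\theta)\|x_{n+1}-x_n\|$. So $x_n\to x^*$ implies $y_n-x_n\to0$. Along the indices with $j(n)=j$, continuity gives $T_jx^*=x^*$. □

The next lemma shows that returning to old anchors cannot cancel the progress made in between.

**Lemma 2.6.** *Let $d_n,g_n\ge0$ satisfy*
$$d_{n+1}+g_n\le\Big(1-\sum_{i\in I_n}\alpha_{i,n}\Big)d_n+\sum_{i\in I_n}\alpha_{i,n}\max_{s_{i,n}\le l\le n}d_l .$$
*Then $\sum_ng_n\le d_0/(1-\theta)$.*

*Proof.* Put $h_n=\sum_{l<n}g_l$ and $E_n=\max_{l\le n}(d_l+h_l)$. For $s_{i,n}\le l\le n$, we have $d_l+h_n\le E_n+h_n-h_{s_{i,n}}$. Adding $h_n$ to the hypothesis therefore gives
$$E_{n+1}\le E_n+\sum_{i\in I_n}\alpha_{i,n}\sum_{l=s_{i,n}}^{n-1}g_l .$$
For fixed $i$ and $l$, the steps $n$ with $i\in I_n$ and $s_{i,n}\le l<n$ belong to a single cycle. Summing over $n<N$ and using (2.5), we obtain
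$$h_N\le E_N\le d_0+\theta h_N. \qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space. Assume that the bounded closed convex subsets of $C$ are weakly compact, as is the case in a reflexive space. For an admissible family on $C$, the following are equivalent.*

*(i) Every nonempty closed convex invariant set meets $\Omega$.*

*(ii) For every $x_0\in C$, some sequence in $\operatorname{inv}\{x_0\}$ has a weak cluster point in $\Omega$.*

*(iii) For every $x_0\in C$, every $\varepsilon>0$ and every control, process (2.3) with rule (S) converges strongly to a point $x^*\in\Omega$.*

*In (iii), estimate (1.1) holds, and $\|x_m-x^*\|\le(2+\varepsilon)\operatorname{dist}(x_m,\Omega)$ for all $m$.*

*Proof.* The iterates lie in $\operatorname{inv}\{x_0\}$, so (iii) implies (ii). If $K$ is closed, convex and invariant and $x_0\in K$, then $\operatorname{inv}\{x_0\}$ is a weakly closed subset of $K$. So (ii) implies (i).

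Assume (i). The sets
$$K_s=\operatorname{inv}\{x_k:k\ge s\},\qquad s=0,1,\dots,$$
are decreasing, and they are bounded by (2.1). By weak compactness, their intersection is nonempty. It is closed, convex and invariant, so there is a point
$$q\in\Omega\cap\bigcap_{s\ge0}K_s .$$
Put $R=1+\|x_0-q\|$, and fix $\rho=2^{-l}$ with $l\ge1$. Since $q\in\operatorname{inv}\{x_0\}$, some channel $i$ has $\rho_i=\rho$ and $\|w_i-q\|<\rho$. All anchors of this channel satisfy $\|c-q\|<2\rho$.

We first show that no cycle of channel $i$ waits forever. Let the cycle start at $s$. Since $q\in K_s$ and $\|q-w_i\|<\rho$, some term evaluated at $x_s,x_{s+1},\dots$ lies within distance less than $\rho$ of $w_i$. Rule (S) reaches this term in finite time, unless it has already accepted another one.

Suppose that channel $i$ has only finitely many cycles. The last one is then active forever from some time $t$. Hence $\|x_n-x_t\|<\rho$ for all $n\ge t$.

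Suppose instead that it has infinitely many cycles. The denominator of $\alpha_{i,n}$ is at most $2R$, so the weights of each cycle sum to at least $\theta_i\rho/(2R)$. Thus
$$\sum_n\alpha_{i,n}=\infty. \tag{3.1}$$
Put $d_n=\|x_n-q\|$ and $g_n=\alpha_{i,n}(d_n-2\rho)^+$. If $i\in I_n$, then
$$\|c_{i,n}-q\|+(d_n-2\rho)^+\le\max_{s_{i,n}\le k\le n}d_k .$$
This follows from (2.4) when $d_n\le2\rho$, and from $\|c_{i,n}-q\|<2\rho$ otherwise. Using (2.4) for $y_n$ and the other anchors, we see from (2.3) that Lemma 2.6 applies. Hence
$$\sum_n\alpha_{i,n}(d_n-2\rho)^+<\infty .$$
By (3.1), $\liminf d_n\le2\rho$. Since $(1-2\theta)^{-1}\le2$, Lemma 2.5 gives $\limsup d_n\le4\rho$.

In both cases,
$$\limsup_{m,n\to\infty}\|x_n-x_m\|\le8\rho .$$
As $\rho$ can be arbitrarily small, $\{x_n\}$ is a Cauchy sequence. By Lemma 2.5, its limit $x^*$ lies in $\Omega$, and (1.1) holds. Letting $n\to\infty$ in (1.1) gives $\|x_m-x^*\|\le(2+\varepsilon)\|x_m-p\|$ for all $p\in\Omega$. □

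*Remark 3.2.* If (1.1) is not required, condition (i) yields a strongly convergent method in an arbitrary Banach space. For a single nonexpansive mapping, this covers nonreflexive spaces with the fixed point property, such as that of [12].

For $n\ge1$, put $u_{0,n}=x_0$. For $k=1,\dots,n$, let $u_{k,n}$ be the first point $u$ of the sequence $\{V_l(u_{k-1,n})\}_{l\ge1}$ such that
$$\|V_h(u)-u\|\le2^{-k},\qquad\forall h\le n.$$
By (i), some point of that sequence lies within $2^{-k-1}$ of $\Omega$. By (2.1), it passes the test for every $h$, so the search ends.

Once $u_{k-1,n}$ no longer depends on $n$, the selected index $l$ is nondecreasing in $n$ and bounded. By induction, $u_{k,n}$ is eventually equal to a point $u_k$ that passes the test for all $h$. For large $n$, the point $u_{n,n}$ is the value of a term at $u_k$. Hence $\|u_{n,n}-u_k\|\le2^{-k}$, and also $\|T_ju_k-u_k\|\le2^{-k}$ for all $j$. Thus $\{u_{n,n}\}$ converges strongly to a point of $\Omega$.

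Next, we identify the spaces in which the process solves every feasibility problem.

**Theorem 3.3.** *For a real Banach space $X$, the following are equivalent.*

*(a) $X$ is reflexive and strictly convex.*

*(b) For every admissible family on a closed convex subset $C$ of $X$, every $x_0\in C$ and every control, process (2.3) with rule (S) converges strongly to a point of $\Omega$.*

*(c) For every admissible pair of mappings on $X$ and every $x_0\in X$, some sequence in $\operatorname{inv}\{x_0\}$ has a weak cluster point in $\Omega$.*

*Proof.* Assume (a). Let $K$ be nonempty, closed, convex and invariant, and let $p\in\Omega$. There is a unique point $z\in K$ nearest to $p$. Since $T_jz\in K$ and $\|T_jz-p\|\le\|z-p\|$, we have $T_jz=z$ for all $j$. Theorem 3.1 gives (b). Clearly (b) implies (c).

Suppose that (a) fails. We construct an admissible pair with $\Omega=\{0\}$ and an invariant hyperplane $\{f=1\}$. Any $x_0$ in this hyperplane then contradicts (c).

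If $X$ is not strictly convex, choose unit vectors $u_1\ne u_2$ and $f\in X^*$ with $\|f\|=f(u_1)=f(u_2)=1$. The mappings $T_jx=f(x)u_j$, $j=1,2$, have the required properties.

If $X$ is not reflexive, take $f$ from Lemma 2.2. Choose $z_k$ with $f(z_k)=1$ and $\|z_k\|<1+1/(k+1)$. Define $z:(1,\infty)\to X$ by $z(1+1/k)=z_k$, by linear interpolation between these points, and by $z(\tau)=z_1$ for $\tau\ge2$. Then $z$ is continuous, $f(z(\tau))=1$ and $\|z(\tau)\|<\min\{\tau,2\}$. Put
$$Tx=\begin{cases}f(x)\,z\big(\|x\|/|f(x)|\big),&f(x)\ne0,\\[2pt]0,&f(x)=0.\end{cases}$$
This is well defined because $f$ does not attain its norm. It is continuous, also on $\ker f$, because $\|Tx\|\le2|f(x)|$. Moreover, $f(Tx)=f(x)$, and $\|Tx\|<\|x\|$ for $x\ne0$. Take $T_1=T_2=T$. □

For commuting nonexpansive mappings, strict convexity can be dropped.

**Corollary 3.4.** *Let $C$ be a closed convex subset of a real reflexive Banach space. Let $\{T_j\}$ consist of one nonexpansive self-mapping of $C$, or of countably many commuting ones, and assume that $\Omega\ne\emptyset$. Then process (2.3) with rule (S) converges strongly to a point of $\Omega$ and satisfies (1.1).*

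*Proof.* Let $K$ be nonempty, closed, convex and invariant. Intersecting it with a large closed ball centered at a point of $\Omega$, we may assume that it is bounded. By Lemmas 2.3 and 2.4, it meets $\Omega$. Apply Theorem 3.1. □

In uniformly convex spaces the search is unnecessary, and any Fejér monotone steps may be used.

**Theorem 3.5.** *Let $C$ be a closed convex subset of a real uniformly convex Banach space, and let $\emptyset\ne\Omega\subset C$. Let $\{x_n\}$ be generated by (2.3) with rule (D), where the $y_n\in C$ are any points such that*
$$\|y_n-p\|\le\|x_n-p\|,\qquad\forall p\in\Omega.$$
*Then (1.1) holds, and $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point. If $y_n=T_{j(n)}x_n$ for a control and an admissible family with common fixed point set $\Omega$, then this point lies in $\Omega$.*

*Proof.* Condition (2.4) holds, so by Lemma 2.5 it suffices to prove that $\{x_n\}$ is a Cauchy sequence. Fix $p\in\Omega$, put $R=1+\|x_0-p\|$, and take $\psi$ from Lemma 2.1.

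Fix a channel $i$. The coefficient of $y_n$ in (2.3) is at least $3/4$. By (2.2) and (2.4), Lemma 2.6 applies with
$$d_n=\|x_n-p\|^2,\qquad g_n=\tfrac34\,\alpha_{i,n}\,\psi(\|c_{i,n}-y_n\|),$$
where $g_n=0$ if $i\notin I_n$. Hence $\sum_ng_n\le4R^2/3$.

Consider a cycle of channel $i$ that ends, with anchor $c=x_s=x_t$. Consider its steps with $\Delta_{i,n}>0$ and $r(n+1)>\rho_i/2$. Their increments sum to at least $\rho_i/2$. At each of them,
$$\|x_n-c\|\le r(n)<r(n+1)\le\|x_{n+1}-c\| .$$
By (2.6), $\|x_{n+1}-y_n\|\le2\theta\|x_{n+1}-c\|$. Therefore
$$\|y_n-c\|\ge(1-2\theta)\|x_{n+1}-c\|\ge\rho_i/4 .$$
The denominator of $\alpha_{i,n}$ is at most $2R$. Thus the cycle contributes at least $3\theta_i\rho_i\psi(\rho_i/4)/(16R)$ to $\sum_n g_n$. It follows that at most
$$\frac{8R^3}{\theta_i\,\rho_i\,\psi(\rho_i/4)}$$
cycles of channel $i$ end. The last cycle is active forever, so a tail of $\{x_n\}$ lies in a ball of radius $\rho_i=2^{-i}$. Since $i$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. □

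Rule (D) stores one anchor per open channel. Since the opening times are arbitrary, the number of stored anchors may grow as slowly as desired.

Recall that an $m$-accretive operator $B$ on $X$ has nonexpansive resolvents $(I+\lambda B)^{-1}:X\to X$, $\lambda>0$. For $A:X\to X$, the fixed points of $(I+\lambda B)^{-1}(I-\lambda A)$ are the zeros of $A+B$. The preceding results therefore give the following splitting method.

**Corollary 3.6.** *Let $X$ be a real reflexive Banach space and let $J$ be finite or countable. For $j\in J$, let $B_j$ be $m$-accretive, and let $A_j:X\to X$ and $\lambda_j>0$ be such that $I-\lambda_jA_j$ is nonexpansive. Assume that $\Omega=\bigcap_j(A_j+B_j)^{-1}(0)\ne\emptyset$, and put*
$$T_j=(I+\lambda_jB_j)^{-1}(I-\lambda_jA_j).$$
*Then process (2.3) satisfies (1.1) and converges strongly to a point of $\Omega$ in each of the following cases:*

*(a) $J$ has one element and rule (S) is used;*

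*(b) $X$ is strictly convex and rule (S) is used;*

*(c) $X$ is uniformly convex and rule (D) is used.*

Finally, we show that neither reflexivity nor commutativity can simply be deleted from Corollary 3.4, whatever deterministic method is used. At each step, a *deterministic method* names an output and a query point, and then receives the values of the mappings at the query point. Both points may be arbitrary functions of the earlier answers. Several queries per output are covered by repeating outputs.

**Theorem 3.7.** *For each of the following classes, no deterministic method converges weakly to a solution on every problem of the class:*

*(a) finding a fixed point of a nonexpansive mapping $T:c_0\to c_0$ that has one;*

*(b) finding a common fixed point of two nonexpansive retractions of $\ell_2\times\mathbb R$ that have one, where $\|(u,\tau)\|=\max\{\|u\|_2,|\tau|\}$.*

*Proof.* Let $E$ be $c_0$ in case (a) and $\ell_2$ in case (b). Let $\phi:E\to[0,\infty)$ be $1$-Lipschitz.

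In case (a), identify $c_0$ isometrically with $c_0\times c_0$ under the maximum norm, and put
$$T(u,v)=\big(u,(\phi(u),v_1,v_2,\dots)\big).$$
In case (b), put
$$T_1(u,\tau)=(u,0),\qquad T_2(u,\tau)=(u,\phi(u)).$$
These mappings are nonexpansive, and in both cases the solution set is $\phi^{-1}(0)\times\{0\}$. Each query can be answered from one value of $\phi$. So it suffices to consider a method that queries $\phi$ and outputs points $u_n\in E$. We construct a function $\phi$ with a zero such that $\{u_n\}$ does not converge weakly to a zero.

Let $\{e_m\}$ be the standard basis. We grow two chains $a_0^\pm,a_1^\pm,\dots$, starting from $a_0^\pm=\pm e_1$. At any time, put
$$\phi(u)=\inf\,\max\{2^{-k},\|u-a_k^\sigma\|\}, \tag{3.2}$$
where the infimum is over the points $a_k^\sigma$ built so far. This function is $1$-Lipschitz.

A chain with last point $a_k$ is extended by $a_{k+1}=a_k+2^{1-k}e_m$. We choose $m\ge2$ so large that every point $u$ queried so far satisfies
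$$\|u-a_{k+1}\|\ge\max\{2^{-k},\|u-a_k\|\}. \tag{3.3}$$
In $\ell_2$ this is possible because $\|u-a_{k+1}\|^2\to\|u-a_k\|^2+4^{1-k}$ as $m\to\infty$. In $c_0$, the $m$th coordinate of $u-a_{k+1}$ tends to $-2^{1-k}$, while for large $m$ a coordinate at which $u-a_k$ attains its norm is unchanged. By (3.3), the extension changes no earlier answer.

Start with $\sigma=+1$. At step $n$, answer the query by the current function (3.2), and extend the chain of sign $\sigma$. Then reverse $\sigma$ iff the first coordinate of the output satisfies $\sigma u_n(1)>1/2$.

Let $\phi$ be given by (3.2) with all the points eventually built. It agrees with every answer given. At least one chain is infinite, and each infinite chain converges. The zeros of $\phi$ are exactly the limits of the infinite chains, so $\phi$ has a zero.

If $\sigma$ is reversed infinitely often, then $\{u_n(1)\}$ diverges. Otherwise, only the chain with the final sign $\sigma$ is infinite. The unique zero of $\phi$ then has first coordinate $\sigma$, while $\sigma u_n(1)\le1/2$ for all large $n$. In neither case does $\{u_n\}$ converge weakly to a zero. □

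*Remark 3.8.* The problem of [22] is a special case of Theorem 3.5. Take the data of [22, Theorem 3.1]: an $\alpha$-inverse-strongly monotone mapping $A$, a maximal monotone operator $B$, a $\kappa$-strict pseudocontraction $S$, and a bifunction with resolvent $Q$. For $0<\lambda\le2\alpha$ and $\kappa\le\delta<1$, the mappings
$$Q,\qquad(I+\lambda B)^{-1}(I-\lambda A)Q,\qquad(\delta I+(1-\delta)S)Q$$
are nonexpansive on the whole Hilbert space, and their common fixed points are exactly the common solutions. They may be applied in any order in which each occurs infinitely often.

Unlike the viscosity method, our process does not select a prescribed solution. We claim no rate of convergence, and rule (S) is not intended for numerical use. Lemma 2.3 enters only in Corollaries 3.4 and 3.6(a).
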